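\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}

\begin{document}
\title{How Loose Can Generalized Cut-Set Bounds on Extended Networks Be for the General Deterministic Interference Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
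Kiamari and Avestimehr obtained tight converses for the two-user and the symmetric three-user injective deterministic interference channel (DIC) by replicating the users and applying the generalized cut-set (GCS) bound to the resulting \emph{extended networks}. They asked whether this method gives the capacity region of the general DIC. We determine how loose it can be when injectivity is not assumed. For every $K\ge2$, the multiplicative gap between the capacity region and the outer bound given by all extended networks together has supremum exactly $K$ over finite-alphabet $K$-user DICs. The single-user bounds alone already guarantee this factor. Our channels that approach it have widely separated single-user capacities. For the sum rate, we give explicit channels with equal single-user capacities whose gap approaches $(K+1)/2$.
\end{abstract}

\section{Introduction}
The appeal of the cut-set bound is that it can be written down for any network without knowing anything about good codes. With several unicast flows it is usually far from capacity, and stronger bounds of the same systematic kind have been sought. Two of them are the generalized network sharing bound for wireline networks \cite{gns} and the generalized cut-set (GCS) bound for deterministic networks \cite{gcs}, which uses a nested sequence of cuts.

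Kiamari and Avestimehr \cite{ka15} strengthened the GCS bound by applying it to \emph{extended networks}, in which many independent copies of each user run the same code. In this way they recovered the converse of El Gamal and Costa \cite{egc} for the two-user injective deterministic interference channel (DIC), and all the bounds of Gou and Jafar \cite{gj} for its symmetric three-user version. Here injective means that a receiver which knows its own input can recover the interfering signals. They closed by asking whether the method establishes the capacity region of the general DIC. Their later work \cite{ka17} settled the symmetric injective $K$-user channel by a direct argument. Yuan, Sun and Jafar \cite{ysj} developed replication bounds for multiple-antenna interference networks, and also raised the question of their full power.

In this paper, we answer the question of \cite{ka15} for arbitrary finite-alphabet DICs, with no injectivity assumption. For every $K\ge2$ we construct a channel on which time division is nearly optimal, although no extended network excludes the point where all $K$ users are close to their single-user capacities at once. The worst-case gap is therefore exactly $K$ (Theorem~\ref{th:region}). In particular, the method is tight for two injective users but can lose a factor arbitrarily close to two for two general users. This construction is probabilistic, and its single-user capacities are far apart. We also give explicit channels with equal single-user capacities on which the sum-rate bound loses a factor approaching $(K+1)/2$ (Theorem~\ref{th:sum}).

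Unbounded gaps between cut-type bounds and capacity are known in other models, such as index coding \cite{bkl} and undirected multiple unicast \cite{undir}. Those bounds are evaluated on one fixed network, whereas here we have to control extended networks of every size and topology. We do so with a transformation that we call \emph{masking}. It changes the capacity region by at most the length of a short key, and it removes almost all the benefit of replication. We then need base channels whose capacity is far below the unreplicated GCS bound. The converse for the harder of our two base channels borrows three tools: the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, random functions of two weak sources as in Chor and Goldreich \cite{cg}, and conditionally independent copies as in Zhang and Yeung \cite{zy}.

Section~\ref{sec:model} gives the system model. Section~\ref{sec:gcs} reviews the bound and states the main theorems, and Section~\ref{sec:mask} introduces masking. We treat the sum rate in Section~\ref{sec:sum} and the whole capacity region in Section~\ref{sec:region}.

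\section{System Model of the General $K$-User DIC}\label{sec:model}
A $K$-user DIC $\cN$ has finite alphabets $\mathcal X_i,\mathcal Y_i$ and outputs
\begin{equation}
Y_i=f_i(X_1,\dots,X_K),\qquad i\in[K]=\{1,\dots,K\},
\end{equation}
where the functions $f_i$ are arbitrary. Transmitter $i$ encodes a uniform message, independent of the other messages, into $\bX_i=(X_i[1],\dots,X_i[n])$. Receiver $i$ decodes it from $\bY_i$. The capacity region $\cC(\cN)$ is defined with vanishing average error probability as $n\to\infty$.

Boldface denotes a sequence, and $\bX[\cA]$ is its restriction to a set $\cA$ of time slots. We write $X_{-i}$, $X_{<i}$ and $X_{\ge i}$ for the inputs of the users $j\ne i$, $j<i$ and $j\ge i$. Logarithms are binary.

The single-user capacity of user $i$ is
\[
c_i=\max_{x_{-i}}\ \log\bigl|\{f_i(x_1,\dots,x_K):x_i\in\mathcal X_i\}\bigr|.
\]
It is achieved by holding the other inputs fixed, so time division achieves $(c_1,\dots,c_K)/K$.

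We use the standard multi-letter formula \cite{ahl}: $\cC(\cN)$ is convex, and it is the closure of the set of nonnegative tuples $R$ with $nR_i\le I(\bX_i;\bY_i)$ for all $i$, for some $n$ and some independent $\bX_1,\dots,\bX_K$. We also use the following observation twice. Let the inputs be independent, let $G_i$ be a function of $\bX_i$, and put $G=(G_1,\dots,G_K)$. Then the inputs remain independent given $G$, and
\begin{equation}\label{eq:split}
I(\bX_i;\bY_i)\le I(\bX_i;G,\bY_i)=H(G_i)+I(\bX_i;\bY_i\mid G).
\end{equation}

\section{Overview of the GCS Bound on Extended Networks}\label{sec:gcs}
The following is the definition of \cite{ka15}, written for $K$ users.

\begin{definition}
An \emph{extended network} of $\cN$ is a finite set $\cU$ of copies. Each $v\in\cU$ has a type $\tau(v)\in[K]$ and a tuple $e(v)=(e_1(v),\dots,e_K(v))$ of copies that its receiver hears, where $e_j(v)$ has type $j$ and $e_{\tau(v)}(v)=v$. Its output is
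\[
Y_v=f_{\tau(v)}(X_{e_1(v)},\dots,X_{e_K(v)}).
\]
\end{definition}

If all copies of user $i$ use the code of user $i$ with independent messages, each has the same error probability as that user. In a single-hop network, the nested cuts of \cite[Theorem~1]{gcs} amount to an ordered partition $\cP_1,\dots,\cP_l$ of $\cU$, and the GCS bound on the sum rate is $\sum_jH(Y_{\cP_j}\mid X_{\cP_{<j}},Y_{\cP_{<j}})$. By the chain rule, splitting a block can only lower this value. The strongest bounds thus come from total orders $\prec$ on $\cU$, and they read
\begin{equation}\label{eq:gcs}
\sum_{v\in\cU}R_{\tau(v)}\le\sum_{v\in\cU}H(Y_v\mid X_{\prec v},Y_{\prec v},Q).
\end{equation}
Here $Q$ is a time-sharing variable that selects a product distribution $p_1\cdots p_K$. Given $Q$, the inputs $X_v$ are independent and $X_v\sim p_{\tau(v)}$.

Let $\cG(\cN)$ be the set of nonnegative tuples $R$ for which a single law of $Q$ satisfies \eqref{eq:gcs} for every extended network and every order. Limits over growing networks, as used in \cite{ka15}, are included automatically. A sequence of codes induces laws of $Q$ on the compact set of product distributions, and a weak limit point of these laws serves all networks. Hence $\cC(\cN)\subseteq\cG(\cN)$. We measure the gap by
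\[
\rho(\cN)=\inf\{r\ge1:\cG(\cN)\subseteq r\,\cC(\cN)\}.
\]

\begin{lemma}\label{lem:box}
Every $R\in\cG(\cN)$ satisfies $R_i\le c_i$ for all $i$. Consequently $\rho(\cN)\le K$.
\end{lemma}
\begin{proof}
Place one copy of $\cN$ first in the order. Follow it by $k$ further copies of user $i$, all hearing the other $K-1$ users of the first copy. Then \eqref{eq:gcs} gives $kR_i\le kc_i+\sum_j\log|\mathcal Y_j|$. Letting $k\to\infty$ gives $R_i\le c_i$, so time division achieves $R/K$.
\end{proof}

Our main result is that this trivial guarantee is the best one.

\begin{theorem}\label{th:region}
For every $K\ge2$ and $0<\epsilon<1$ there is a $K$-user DIC $\cN$, with positive single-user capacities $c_1,\dots,c_K$, such that
\[
\sum_{i=1}^K\frac{R_i}{c_i}\le1+\epsilon\quad\text{for all }R\in\cC(\cN),
\qquad\text{while}\qquad
(1-\epsilon)(c_1,\dots,c_K)\in\cG(\cN).
\]
Hence the supremum of $\rho$ over all $K$-user DICs equals $K$.
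\end{theorem}

\begin{theorem}\label{th:sum}
For all integers $K\ge2$, $m\ge1$ and $q\ge K^2$ there is an explicit $K$-user DIC $\cN$ with $c_1=\dots=c_K=2m$ whose sum capacity is at most $2m+K\log q$, while $\cG(\cN)$ contains a tuple of equal rates with sum
\[
(K+1)\,m\,(1-K^2/q).
\]
Taking $q=m\to\infty$ shows that the worst-case ratio of the sum-rate bound to the sum capacity lies between $(K+1)/2$ and $K$.
\end{theorem}

Applying the method to blocks of $N$ channel uses does not help in either theorem. Inputs that are i.i.d.\ within the block, given $Q$, multiply every entropy in \eqref{eq:gcs} by $N$, so the same rates per channel use are permitted.

\section{Masked Channels}\label{sec:mask}
Replication gains from receivers that share some transmitters but not others. We modify the channel so that two such receivers almost always see independent parts of a shared input.

\begin{definition}
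Let $q$ be a positive integer. In the \emph{masked channel} $\cN[q]$, the input $\tilde X_i=(J_i,T_i)$ of user $i$ consists of a key $J_i\in[q]$ and a table $T_i:[q]^K\to\mathcal X_i$. With $J=(J_1,\dots,J_K)$, the outputs are
\[
\tilde Y_i=f_i\bigl(T_1(J),\dots,T_K(J)\bigr).
\]
\end{definition}

What survives masking is the unreplicated GCS bound on subsets of the users. Call a nonnegative tuple $R$ \emph{admissible} for $\cN$ if there is a product input distribution $p_1\cdots p_K$ such that, for every sequence $i_1,\dots,i_r$ of distinct users,
\begin{equation}\label{eq:adm}
\sum_{a=1}^rR_{i_a}\le\sum_{a=1}^rH\bigl(Y_{i_a}\mid X_{\cI^c},\,X_{i_1},\dots,X_{i_{a-1}},\,Y_{i_1},\dots,Y_{i_{a-1}}\bigr),
\qquad \cI=\{i_1,\dots,i_r\}.
\end{equation}

\begin{lemma}\label{lem:mask}
Let $\cN$ be any $K$-user DIC.
\begin{enumerate}
\item We have $\cC(\cN)\subseteq\cC(\cN[q])$. If $R\in\cC(\cN[q])$, then $\bigl((R_i-\log q)^+\bigr)_{i\in[K]}\in\cC(\cN)$.
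\item Let $R$ be admissible for $\cN$, and put $\Delta=\frac Kq\sum_iR_i$. If $\Delta\le\min_iR_i$, then $(R_i-\Delta)_{i\in[K]}\in\cG(\cN[q])$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Constant tables reproduce $\cN$. For the other direction, apply \eqref{eq:split} with $G_i$ equal to the key sequence of user $i$, so that $H(G_i)\le n\log q$. Fix all key sequences. The selected table entries then form independent input sequences for $\cN$, and the outputs depend on the tables only through them. Thus the conditional mutual informations, divided by $n$, form a point of $\cC(\cN)$. Averaging over the keys and using convexity proves the claim.

2) Let $Q$ be constant. Take all keys and table entries independent, with uniform keys and with the entries of user $i$ distributed as $p_i$. Fix an extended network $\cU$ and an order $\prec$.

For each tuple $e$ that occurs in the network, let $\cP_e=\{v:e(v)=e\}$. These classes partition $\cU$. The members of $\cP_e$ belong to $e$, so they have distinct types. Write $J_e\in[q]^K$ for the keys of the copies in $e$. Call $e$ \emph{clean} if $J_{e'}\ne J_e$ for every occurring tuple $e'\ne e$ that contains a member of $\cP_e$, and let $d_e$ be the number of such tuples $e'$. Distinct tuples have different copies in some position, so
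\begin{equation}\label{eq:clean}
\Pr\{e\text{ is not clean}\}\le d_e/q,\qquad \sum_ed_e\le K|\cU|.
\end{equation}
The second bound holds because at most $|\cU|$ tuples occur and each meets at most $K$ classes.

Fix values of all keys for which $e$ is clean, and let $v\in\cP_e$. Call the entries $T_w(J_e)$ with $w\in\cP_e$ and $w\succeq v$ \emph{hidden}. No hidden entry is part of an input that precedes $v$. Since $e$ is clean, no receiver outside $\cP_e$ reads a hidden entry. Therefore, with the keys fixed,
\[
H(\tilde Y_v\mid\tilde X_{\prec v},\tilde Y_{\prec v})
\ge H\bigl(\tilde Y_v\mid\text{all entries that are not hidden},\ (\tilde Y_w:w\in\cP_e,\ w\prec v)\bigr).
\]
The $K$ entries read by the tuple $e$ have law $p_1\cdots p_K$ and are independent of all other entries. So the right side is exactly the term of $\tau(v)$ in \eqref{eq:adm}, for the sequence of types of $\cP_e$ in the order $\prec$. Summed over $v\in\cP_e$, these terms are at least $\sum_{v\in\cP_e}R_{\tau(v)}$. It follows that
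\[
\sum_{v\in\cU}H(\tilde Y_v\mid\tilde X_{\prec v},\tilde Y_{\prec v})
\overset{(a)}{\ge}\sum_e\Pr\{e\text{ is clean}\}\sum_{v\in\cP_e}R_{\tau(v)}
\overset{(b)}{\ge}\sum_{v\in\cU}R_{\tau(v)}-|\cU|\Delta,
\]
where $(a)$ conditions every term on all keys, and $(b)$ uses \eqref{eq:clean} and $\sum_{v\in\cP_e}R_{\tau(v)}\le\sum_iR_i$. This is \eqref{eq:gcs} for the rates $R_i-\Delta$.
\end{proof}

The relative loss in part 2 depends on $K$, $q$ and the ratios of the rates, but not on their scale. We can thus fix $q$ and then make the rates so large that $\log q$ is negligible.

\section{Gap for the Sum Rate}\label{sec:sum}
Let $\cN_0$ have inputs $X_i=(X_i',X_i'')\in\mathbb F_2^m\times\mathbb F_2^m$ and outputs
\begin{equation}
Y_i=(L_i,M_i),\qquad L_i=\sum_{j\le i}X_j',\qquad M_i=\sum_{j\ge i}X_j'',
\end{equation}
where $L_0=M_{K+1}=0$. For $K=2$ this is an El Gamal--Costa channel, namely the linear deterministic channel of \cite{bt} with cross links half as strong as the direct links.

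\subsection{Deriving the Converse}
For independent inputs, $\mathbf L_{i-1}$, $\bX_i$ and $\mathbf M_{i+1}$ are independent, because they depend on disjoint sets of users. Hence
\[
I(\bX_i;\bY_i)=H(\mathbf L_i,\mathbf M_i)-H(\mathbf L_{i-1})-H(\mathbf M_{i+1})
\le\bigl[H(\mathbf L_i)-H(\mathbf L_{i-1})\bigr]+\bigl[H(\mathbf M_i)-H(\mathbf M_{i+1})\bigr].
\]
The sum over $i$ telescopes to $H(\mathbf L_K)+H(\mathbf M_1)\le2mn$. The sum capacity of $\cN_0$ is therefore at most $2m$.

\subsection{Deriving an Admissible Tuple}
Take uniform inputs. Conditioning on $X_{\cI^c}$ and subtracting the known terms leaves the same channel with $r=|\cI|$ users, which we relabel $1,\dots,r$ in increasing order of index. The variables $L_1,\dots,L_r,M_1,\dots,M_r$ are independent and uniform. Knowing $(X_j,Y_j)$ is equivalent to knowing $(L_{j-1},L_j,M_j,M_{j+1})$.

So the term of user $i$ in \eqref{eq:adm} equals $2m$, less $m$ for each of the users $i-1$ and $i+1$ that comes earlier in the sequence. Each of the $r-1$ pairs $\{i,i+1\}$ causes exactly one such deduction, whatever the sequence. The right side of \eqref{eq:adm} is thus $(r+1)m$. Since $r(K+1)/K\le r+1$, the tuple $R_i=(K+1)m/K$ is admissible.

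\begin{proof}[Proof of Theorem~\ref{th:sum}]
Take $\cN=\cN_0[q]$. Each output has $2m$ bits, and a single user can control all of them when the tables are constant, so $c_i=2m$. Part 1 of Lemma~\ref{lem:mask} bounds the sum capacity by $2m+K\log q$. Part 2 applies with $\Delta=K(K+1)m/q$, because $q\ge K^2$, and gives the stated tuple. The upper bound $K$ on the ratio is Lemma~\ref{lem:box}.
\end{proof}

\section{Extension to the Whole Capacity Region}\label{sec:region}
If the single-user capacities decrease geometrically, the left side of \eqref{eq:adm} is dominated by one user, and admissibility costs almost nothing. The difficulty is to make time division nearly optimal for such a channel while one product distribution keeps every $H(Y_i\mid X_{-i})$ close to $c_i$.

We use a cascade in which each output, read as a polynomial, is evaluated at one point and added to the next input. If the point were fixed, a large user could null its interference at almost no cost. We therefore compute the point from the inputs, in such a way that it is unpredictable whenever users on both sides of that stage are active.

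\subsection{System Model of the Cascade Channel}
Fix an integer $D\ge7$. Call a random sequence $\bU=(U[t])_{t\in\cB}$ of $a$-bit symbols \emph{spread} if
\[
\Pr\{\bU[\cF]=u\}\le2^{-a|\cF|/D}\qquad\text{for all }\cF\subseteq\cB\text{ and all }u.
\]
A restriction of a spread sequence is spread. The next two lemmas are proved in Appendix~A. The first is the partition of \cite{gpw}, stated for a general distribution.

\begin{lemma}\label{lem:part}
Let $\bX$ be a random sequence of $n$ symbols of $a$ bits. There is a function $G$ of $\bX$ with $H(G)\le na/D+2$ and the following property. Given any value of $G$, there is a set $\cB\subseteq[n]$ such that $\bX[\cB]$ is spread and $\bX$ is deterministic outside $\cB$.
\end{lemma}

\begin{lemma}\label{lem:sigma}
Let $s\ge1$ be an integer, and let $a,b>s$ be multiples of $s$ with $24b\le2^{a/(2D)}$ and $24a\le2^{b/(2D)}$. There is a function $\sigma:\{0,1\}^a\times\{0,1\}^b\to\{0,1\}^s$ with the following property. For every finite set $\cF$, all independent spread sequences $\bU$ and $\bW$ on $\cF$ with $a$-bit and $b$-bit symbols, and all functions $\psi_t$,
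\[
\Pr\bigl\{\sigma(U[t],W[t])=\psi_t(\bU)\text{ for all }t\in\cF\bigr\}\le2^{-(s/(24D)-1)|\cF|}.
\]
\end{lemma}

Put $\theta=1/(K^2D^3)$ and $q=2KD^K$. Starting from $\lambda_1=0$, define for $\ell=2,\dots,K$
\begin{equation}\label{eq:s}
s_\ell=24D\Bigl(1+\frac{\lambda_{\ell-1}+3}{\theta}\Bigr),\qquad
\lambda_\ell=\lambda_{\ell-1}+K^2s_\ell,
\end{equation}
and let $\Lambda=\lambda_K$. These integers depend only on $K$ and $D$. Now choose a common multiple $m$ of $s_2,\dots,s_K$ so large that
\begin{equation}\label{eq:m}
\Lambda\le m/D,\qquad \log q\le m/D,\qquad 24D^{K-1}m\le2^{m/(2D)},
\end{equation}
and set $m_\ell=D^{K-\ell}m$. The input and the output of user $\ell$ are $m_\ell$-bit strings, identified with elements of the field $\mathrm{GF}(2^{m_\ell})$.

For $i<\ell\le j$, let $\sigma_{\ell ij}$ be given by Lemma~\ref{lem:sigma} with $(a,b,s)=(m_i,m_j,s_\ell)$. Its hypotheses hold by the choice of $m$. The \emph{seed} of stage $\ell\ge2$ is
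\[
S_\ell=\bigl(\sigma_{\ell ij}(X_i,X_j)\bigr)_{i<\ell\le j}.
\]
The seeds $S_{\le\ell}=(S_2,\dots,S_\ell)$ have at most $\lambda_\ell\le m$ bits in total. After padding with zeros, $S_\ell$ is an element of $\mathrm{GF}(2^{m_\ell})$. A string $y$ of $m_{\ell-1}=Dm_\ell$ bits lists the coefficients of a polynomial of degree less than $D$ over this field, and we write $y(z)$ for its value at $z$. The \emph{cascade channel} $\cN_1$ is
\begin{equation}\label{eq:cascade}
Y_1=X_1,\qquad Y_\ell=X_\ell+V_\ell,\quad V_\ell=Y_{\ell-1}(S_\ell),\qquad \ell=2,\dots,K.
\end{equation}
By induction, $Y_{\ell-1}$ is a function of $(X_{<\ell},S_{<\ell})$, and $V_\ell$ is a function of $(X_{<\ell},S_{\le\ell})$.

\subsection{Deriving an Admissible Tuple}\label{sub:adm}
Take uniform inputs. By \eqref{eq:cascade}, $X_i$ is determined by $Y_i$, $X_{-i}$ and the seeds. Hence $H(Y_i\mid X_{-i})\ge m_i-\Lambda$. Also $\sum_{j>i}m_j\le2m_i/D$.

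Let $i$ be the smallest index in $\cI$. Wherever $i$ stands in the sequence, its term in \eqref{eq:adm} is at least
\[
H(Y_i\mid X_{-i},Y_{i+1},\dots,Y_K)\ge m_i-\Lambda-\sum_{j>i}m_j
\ge\Bigl(1-\frac3D\Bigr)m_i\ge\Bigl(1-\frac5D\Bigr)\sum_{j\in\cI}m_j.
\]
The other terms are nonnegative. So the tuple $R_\ell=(1-5/D)m_\ell$ is admissible for $\cN_1$.

\subsection{Deriving the Converse}
\begin{lemma}\label{lem:tdma}
Every $R\in\cC(\cN_1)$ satisfies $\sum_{\ell=1}^KR_\ell/m_\ell\le1+4K/D$.
\end{lemma}
\begin{proof}
First consider independent inputs such that each $\bX_j$ is spread on a set $\cB_j$ and deterministic outside it. Define
\[
\cA_\ell=[n]\setminus\bigcup_{j\ge\ell}\cB_j,\qquad
\Phi_\ell=|\cA_\ell|+\frac{H(\bY_\ell\mid\bY_\ell[\cA_\ell])}{m_\ell}.
\]
Then $\cA_1\subseteq\dots\subseteq\cA_K$ and $\Phi_K\le n$. We show that $\Phi_\ell$ grows at each stage by nearly $I(\bX_\ell;\bY_\ell)/m_\ell$. Since $\bY_1=\bX_1$ is deterministic on $\cA_1$,
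\begin{equation}\label{eq:first}
I(\bX_1;\bY_1)/m_1\le\Phi_1.
\end{equation}
For $\ell\ge2$, write $\cA=\cA_\ell$. We have
\begin{align}
I(\bX_\ell;\bY_\ell)&=H(\bY_\ell)-H(\bV_\ell\mid\bX_\ell)\nonumber\\
&\overset{(a)}{\le}H(\bY_\ell)-H(\bV_\ell)+n\Lambda\nonumber\\
&\overset{(b)}{=}H(\bY_\ell\mid\bY_\ell[\cA])-H(\bV_\ell\mid\bV_\ell[\cA])+n\Lambda\nonumber\\
&\overset{(c)}{\le}H(\bY_\ell\mid\bY_\ell[\cA])-H(\bV_\ell\mid\bY_{\ell-1}[\cA],\bS_\ell)+n\Lambda\nonumber\\
&\overset{(d)}{\le}H(\bY_\ell\mid\bY_\ell[\cA])-\frac1DH(\bY_{\ell-1}\mid\bY_{\ell-1}[\cA])
+2n\Lambda+m_\ell\Bigl(\frac nD+K^2D^2\Bigr).\label{eq:step}
\end{align}
Step $(a)$ holds because $I(\bV_\ell;\bX_\ell)\le I(\bX_{<\ell},\bS_{\le\ell};\bX_\ell)\le H(\bS_{\le\ell})\le n\Lambda$. In $(b)$, $\bX_\ell[\cA]$ is deterministic, so $H(\bY_\ell[\cA])=H(\bV_\ell[\cA])$. In $(c)$, the pair $(\bY_{\ell-1}[\cA],\bS_\ell)$ determines $\bV_\ell[\cA]$. Step $(d)$ says that one evaluation carries nearly a $1/D$ share of the entropy of the polynomial. It is proved in Appendix~B.

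Each symbol of $\bY_{\ell-1}$ has $m_{\ell-1}=Dm_\ell$ bits, and $\cA_{\ell-1}\subseteq\cA$. Therefore
\[
\Phi_{\ell-1}\le|\cA|+\frac{H(\bY_{\ell-1}\mid\bY_{\ell-1}[\cA])}{Dm_\ell}.
\]
Dividing \eqref{eq:step} by $m_\ell$ and using $\Lambda\le m/D$, we get
\[
I(\bX_\ell;\bY_\ell)/m_\ell\le\Phi_\ell-\Phi_{\ell-1}+3n/D+K^2D^2.
\]
Together with \eqref{eq:first}, these inequalities sum to
\begin{equation}\label{eq:spreadsum}
\sum_{\ell=1}^K\frac{I(\bX_\ell;\bY_\ell)}{m_\ell}\le n+\frac{3Kn}{D}+K^3D^2.
\end{equation}

Now take arbitrary independent inputs. Apply Lemma~\ref{lem:part} to each $\bX_\ell$ to obtain $G_\ell$. Inequality \eqref{eq:spreadsum} holds given each value of $(G_1,\dots,G_K)$, so \eqref{eq:split} yields
\[
\sum_{\ell=1}^K\frac{I(\bX_\ell;\bY_\ell)}{m_\ell}\le n\Bigl(1+\frac{4K}{D}\Bigr)+K^3D^2+2K.
\]
Fano's inequality and $n\to\infty$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
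Take $\cN=\cN_1[q]$. The admissible tuple of Section~\ref{sub:adm} has sum at most $2D^{K-1}m$. So $\Delta\le m/D$ in Lemma~\ref{lem:mask}, and
\[
(1-6/D)(m_1,\dots,m_K)\in\cG(\cN).
\]
By Lemma~\ref{lem:box} and the sizes of the output alphabets, $(1-6/D)m_\ell\le c_\ell\le m_\ell$. In particular $(1-6/D)(c_1,\dots,c_K)\in\cG(\cN)$.

By Lemmas~\ref{lem:mask} and~\ref{lem:tdma} and the bound $\log q\le m/D$, every $R\in\cC(\cN)$ satisfies $\sum_\ell R_\ell/m_\ell\le1+5K/D$. Hence
\[
\sum_{\ell=1}^K\frac{R_\ell}{c_\ell}\le\frac{1+5K/D}{1-6/D}.
\]
A large enough $D$ gives both assertions. They imply $\rho(\cN)\ge K(1-\epsilon)/(1+\epsilon)$, and Lemma~\ref{lem:box} gives the matching upper bound.
\end{proof}

\section{Conclusion}
For general $K$-user DICs, the GCS bound on all extended networks has the same worst-case gap $K$ as the single-user bounds. For the sum rate its worst-case gap lies between $(K+1)/2$ and $K$, and we leave the exact value open. Our examples have large alphabets and are not injective, so they do not determine the gap within the injective class. They also concern the method as defined in \cite{ka15}, where the copies are independent. Our own converses condition on short functions of the inputs and use copies that agree on such functions. It would be interesting to know how much a systematic bound gains from allowing these two operations.

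\section*{Appendix A}
\noindent\textbf{Proof of Lemma~\ref{lem:part}.}
Let $\Omega_1$ be the support of $\bX$. While $\Omega_r$ is nonempty, choose an inclusion-maximal set $\cA\subseteq[n]$ for which some $u$ satisfies
\[
\Pr\{\bX[\cA]=u\mid\bX\in\Omega_r\}\ge2^{-a|\cA|/D}.
\]
The empty set satisfies this inequality, so such a set exists. Put $G=r$ on the sequences of $\Omega_r$ that equal $u$ on $\cA$, and remove them to obtain $\Omega_{r+1}$.

Given $G=r$, the sequence is deterministic on $\cA$. For a nonempty $\cF$ disjoint from $\cA$, maximality gives
\[
\Pr\{\bX[\cF]=u'\mid G=r\}<2^{-a|\cA\cup\cF|/D}\big/\,2^{-a|\cA|/D}=2^{-a|\cF|/D}.
\]
So the sequence is spread on $\cB=[n]\setminus\cA$. Finally, let $w_r=\Pr\{\bX\in\Omega_r\}$. Then $\Pr\{G=r\}=w_r-w_{r+1}\ge2^{-an/D}w_r$, and
\[
H(G)\le\frac{an}D+\sum_r(w_r-w_{r+1})\log\frac1{w_r}
\le\frac{an}D+\int_0^1\log\frac1w\,dw\le\frac{an}D+2.
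\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:sigma}.}
Put $g=3b/s$ and $h=3a/s$, so that $ag=bh=sgh/3$. Say that $g$ distinct first arguments and $h$ distinct second arguments form a \emph{flat grid} if, for each of these first arguments $u$, the function $\sigma(u,\cdot)$ is constant on these second arguments. A uniformly random $\sigma$ has a flat grid with probability at most
\[
2^{ag+bh-sg(h-1)}=2^{3b-3ab/s}<1.
\]
Fix a function $\sigma$ with no flat grid.

Let $\chi(\bU,\bW)$ be the indicator of the event in the lemma, and let $P$ be its probability. Take independent copies $\bU^1,\dots,\bU^{2g}$ and $\bW^1,\dots,\bW^{2h}$. Two applications of Jensen's inequality, as in the K\H{o}v\'ari--S\'os--Tur\'an argument \cite{kst}, give
\[
P^{4gh}\le\mathbb E\prod_{\alpha=1}^{2g}\prod_{\beta=1}^{2h}\chi(\bU^\alpha,\bW^\beta).
\]
Suppose that the product equals one. Then $\sigma(U^\alpha[t],W^\beta[t])$ does not depend on $\beta$. As there is no flat grid, in each slot $t$ either the $U^\alpha[t]$ take fewer than $g$ values or the $W^\beta[t]$ take fewer than $h$ values. So either $g$ of the copies of $\bU$ each repeat the symbol of an earlier copy in that slot, or $h$ of the copies of $\bW$ do.

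Specify for every slot which case occurs and which copies repeat. The two cases have at most $4^g$ and $4^h$ choices. Now reveal the copies one at a time. If $\bU^\alpha$ must repeat earlier symbols on $k$ specified slots, it has at most $(2g)^k$ permitted patterns there. Since it is spread, the conditional probability of this is at most $(2g\,2^{-a/D})^k$. The same reasoning applies to $\bW^\beta$. Summing over all specifications,
\[
P^{4gh}\le\Bigl[(8g\,2^{-a/D})^g+(8h\,2^{-b/D})^h\Bigr]^{|\cF|}
\le\bigl[2\cdot2^{-sgh/(6D)}\bigr]^{|\cF|},
\]
where the last step uses $8g\le24b\le2^{a/(2D)}$ and $8h\le24a\le2^{b/(2D)}$. Taking the $4gh$-th root proves the lemma.

\section*{Appendix B}
\noindent\textbf{Proof of step $(d)$ in \eqref{eq:step}.}
Given $(\bX_{<\ell},\bS_{<\ell})$, draw $D$ conditionally independent copies $\bX_{\ge\ell}^1,\dots,\bX_{\ge\ell}^D$ of $\bX_{\ge\ell}$. Each pair $(\bX_{<\ell},\bX_{\ge\ell}^d)$ has the original input law. All these pairs produce the same $\bS_{<\ell}$, and hence the same $\bY_{\ell-1}$. Let $\bS^d$ and $\bV^d$ be the sequences $\bS_\ell$ and $\bV_\ell$ produced by the $d$-th pair. Define
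\[
\cM=\bigcup_{i<\ell\le j}(\cB_i\cap\cB_j),\qquad
\cE=\{t\in\cM:S^1[t],\dots,S^D[t]\text{ are not all distinct}\}.
\]

\emph{The seeds rarely collide.} We claim that
\begin{equation}\label{eq:collide}
\mathbb E|\cE|\le n/D+K^2D^2.
\end{equation}
Fix $d\ne d'$ and $i<\ell\le j$, and let
\[
\cF=\bigl\{t\in\cB_i\cap\cB_j:\sigma_{\ell ij}(X_i[t],X_j^d[t])=\sigma_{\ell ij}(X_i[t],X_j^{d'}[t])\bigr\}.
\]
The set $\cE$ is covered by at most $K^2D^2$ such sets, so it suffices to show that $\mathbb E|\cF|\le\theta n+1$.

Write $x,w,w'$ for values of $\bX_{<\ell},\bX_{\ge\ell}^d,\bX_{\ge\ell}^{d'}$, and put $\lambda=\lambda_{\ell-1}$. Let $\gamma(x,w)$ be the resulting value of $\bS_{<\ell}$, and let $\pi(x,w)=\Pr\{\gamma(x,\bX_{\ge\ell})=\gamma(x,w)\}$. The law of the triple is
\[
p(x)\,p(w)\,p(w')\,\frac{\mathbf 1\{\gamma(x,w)=\gamma(x,w')\}}{\pi(x,w)}.
\]
Since $\gamma$ takes at most $2^{n\lambda}$ values, the event $\pi(x,w)<2^{-n(\lambda+1)}$ has probability at most $2^{-n}$. Outside this event, the law is at most $2^{n(\lambda+1)}$ times the product law $p(x)p(w)p(w')$.

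Under the product law, fix $w'$ and a set $\cF_0\subseteq\cB_i\cap\cB_j$ with $|\cF_0|\ge\theta n$. The sequences $\bX_i[\cF_0]$ and $\bX_j^d[\cF_0]$ are independent and spread. Apply Lemma~\ref{lem:sigma} with $\psi_t=\sigma_{\ell ij}(X_i[t],w_j'[t])$. By \eqref{eq:s}, the probability that $\cF\supseteq\cF_0$ is at most
\[
2^{-(s_\ell/(24D)-1)\theta n}=2^{-n(\lambda+3)}.
\]
There are at most $2^n$ sets $\cF_0$. Under the true law, therefore,
\[
\Pr\{|\cF|\ge\theta n\}\le2^{-n}+2^{n(\lambda+1)}\,2^n\,2^{-n(\lambda+3)}=2^{1-n}.
\]
Hence $\mathbb E|\cF|\le\theta n+n2^{1-n}\le\theta n+1$, which proves \eqref{eq:collide}.

\emph{Interpolation.} The tuple
\[
\Gamma=\bigl(\bY_{\ell-1}[\cA],\ \bS_{<\ell},\ \bS^1,\dots,\bS^D,\ \bV^1,\dots,\bV^D\bigr)
\]
determines $\cE$. It also determines $Y_{\ell-1}[t]$ for every $t\notin\cE$:
\begin{itemize}
\item If $t\in\cA$, the symbol is part of $\Gamma$.
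\item If $t\in\cM\setminus\cE$, then $\Gamma$ contains the values of the polynomial $Y_{\ell-1}[t]$ at $D$ distinct known points, and its degree is less than $D$.
\item If $t\notin\cA\cup\cM$, then $t$ lies in some $\cB_j$ with $j\ge\ell$, and hence in no $\cB_i$ with $i<\ell$. So $X_{<\ell}[t]$ is deterministic, and $Y_{\ell-1}[t]$ is a function of $S_{<\ell}[t]$.
\end{itemize}
Consequently
\begin{align*}
H(\bY_{\ell-1}\mid\bY_{\ell-1}[\cA])
&\le H(\Gamma\mid\bY_{\ell-1}[\cA])+m_{\ell-1}\,\mathbb E|\cE|\\
&\le Dn\Lambda+\sum_{d=1}^DH(\bV^d\mid\bY_{\ell-1}[\cA],\bS^d)+Dm_\ell\,\mathbb E|\cE|,
\end{align*}
because the seeds in $\Gamma$ have at most $Dn\Lambda$ bits. Each triple $(\bY_{\ell-1},\bS^d,\bV^d)$ has the law of $(\bY_{\ell-1},\bS_\ell,\bV_\ell)$. Dividing by $D$ and using \eqref{eq:collide}, we obtain
\[
\frac1DH(\bY_{\ell-1}\mid\bY_{\ell-1}[\cA])
\le H(\bV_\ell\mid\bY_{\ell-1}[\cA],\bS_\ell)+n\Lambda+m_\ell\Bigl(\frac nD+K^2D^2\Bigr),
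\]
which is step $(d)$.

\begin{thebibliography}{99}
\bibitem{gns} S. Kamath, D. N. C. Tse, and V. Anantharam, ``Generalized network sharing outer bound and the two-unicast problem,'' in \emph{Proc. Int. Symp. Network Coding}, 2011.
\bibitem{gcs} I. Shomorony and A. S. Avestimehr, ``A generalized cut-set bound for deterministic multi-flow networks and its applications,'' in \emph{Proc. IEEE ISIT}, 2014. arXiv:1404.4995.
\bibitem{ka15} M. Kiamari and A. S. Avestimehr, ``Are generalized cut-set bounds tight for the deterministic interference channel?'' in \emph{Proc. 53rd Allerton Conf.}, 2015. arXiv:1510.03951.
\bibitem{egc} A. El Gamal and M. H. M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{gj} T. Gou and S. A. Jafar, ``Sum capacity of a class of symmetric SIMO Gaussian interference channels within $O(1)$,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
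\bibitem{ka17} M. Kiamari and A. S. Avestimehr, ``Capacity region of the symmetric injective $K$-user deterministic interference channel,'' arXiv:1705.00412, 2017.
\bibitem{ysj} B. Yuan, H. Sun, and S. A. Jafar, ``Replication-based outer bounds and the optimality of `half the cake' for rank-deficient MIMO interference networks,'' arXiv:1510.05725, 2015.
\bibitem{bkl} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{undir} ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' preprint, arXiv:2612.43920.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{cg} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol. 17, 1988.
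\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{ahl} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Information Theory}, Tsahkadsor, 1971.
\bibitem{bt} G. Bresler and D. Tse, ``The two-user Gaussian interference channel: a deterministic view,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008. arXiv:0807.3222.
\bibitem{kst} T. K\H{o}v\'ari, V. T. S\'os, and P. Tur\'an, ``On a problem of K. Zarankiewicz,'' \emph{Colloq. Math.}, vol. 3, 1954.
\end{thebibliography}
\end{document}
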